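# A Short Proof of Strong Efficiency of Tail-adjusted Exponential Twisting for Regularly Varying Random Walks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tail-adjusted exponential twisting is a state-independent importance sampling scheme, due to Murthy and Juneja, for the probability that a sum of $n$ independent, identically distributed heavy-tailed random variables exceeds a level $b$. They proved it strongly efficient for $b\ge \tilde c n^{1/2+\epsilon}$ when the increments have zero mean, a light left tail and a regularly varying right tail of index $\alpha>2$. We give a short proof of this theorem under the same hypotheses. It consists of one pointwise bound on the exponential function, Chebyshev's inequality and a union bound, and it uses no large deviations theorem. It treats growing and fixed $n$ together, and a small change extends it to $b\ge\tilde c\sqrt n\log n$.**

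## I. Introduction

This article concerns the estimation of $\mathbb P\{S_n>b\}$ by importance sampling, where $S_n$ is a sum of $n$ independent, identically distributed (i.i.d.) random variables with zero mean, a light left tail and a regularly varying right tail of index $\alpha>2$. Ordinary exponential twisting, as used in [2] for light tails, is unavailable here, and state-dependent samplers were developed in its place (see, e.g., [3]). Murthy and Juneja [1] showed that it suffices to twist the capped increments $X_i\wedge b$ and to draw them independently. Their main result, Theorem 1 of [1], states that this estimator is strongly efficient as $n\nearrow\infty$ for $b\ge\tilde c n^{1/2+\epsilon}$. Our contribution is a simpler proof of that result.

The proof in [1], the only one known to us, has four parts:

- It bounds the normalizing constant, following [4], by integration by parts, a change of variables, Potter's bounds and dominated convergence.
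- It bounds the negative twist separately, by expanding the cumulant generating function.
- It splits the second moment into $n+1$ terms according to the number of large increments.
- It invokes the large deviations theorem $\mathbb P\{S_n>b\}\sim n\bar F(b)$ (see [4], [5]).

The later paper [6] obtains vanishing relative error for a different, two-part estimator. Its analysis also relies on that large deviations theorem.

We replace the first two parts by the single inequality (11), which holds for both signs of the twist. The point is to cut the range of an increment at a small fixed fraction $\delta b$ of the threshold, where [1] cuts at a multiple of the reciprocal of the twist. Below $\delta b$ the exponential weight is at most a small power of $b$, which the condition $b\ge\tilde c n^{1/2+\epsilon}$ absorbs. Above $\delta b$ its maximum value is already a good enough bound. The third part becomes a union bound. The fourth is not needed, since only a lower bound on $\mathbb P\{S_n>b\}$ matters and Chebyshev's inequality supplies one. The constant we obtain is cruder than the one in [1], but the theorem asserts only that it is finite.

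The individual tools are classical. Taylor bounds on truncated exponential moments go back to Fuk and Nagaev [7], [8]; see [9], [10] for recent versions. Truncation at a fraction of the threshold is standard in that literature (see, e.g., [8], [11]), as is the one-big-jump lower bound in Lemma 2. Splitting according to whether some increment exceeds $b$ is taken from [12] and [6], and our bound for the case where none does is the one used in [1] and [6]. No result from these works is assumed.

Section II defines the estimator and records some elementary estimates. Section III proves the main theorem. Section IV treats fixed $n$ and gives two extensions, and Section V concludes. The two lemmas are proved in the appendix.

## II. Preliminaries

### A. Problem setup

Let $X,X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, mean $0$ and finite variance $\sigma^2$. Put $S_0=0$ and $S_n=X_1+\cdots+X_n$. We suppose that $\bar F(x):=1-F(x)=x^{-\alpha}L(x)$, with $\alpha>2$ and $L$ slowly varying. As in [1], we also require the following.

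*Assumption 1:* $\mathbb E[e^{-\phi X}]<\infty$ for some $\phi>0$.

Two regimes are of interest:

- **P1**: $n\nearrow\infty$ with $b\ge\tilde c n^{1/2+\epsilon}$, for given $\tilde c,\epsilon>0$;
- **P2**: $b\nearrow\infty$ with $n$ fixed.

### B. The importance sampling estimator

Define
$$p:=n\bar F(b),\qquad \theta:=\frac1b\log\frac1p,\qquad m(t):=\mathbb E\big[e^{t(X\wedge b)}\big], \tag{1}$$
so that $e^{-\theta b}=p$. The algorithm of [1] draws $X_1,\ldots,X_n$ independently from
$$\tilde F(dx):=\frac{e^{\theta(x\wedge b)}}{m(\theta)}F(dx)$$
and returns
$$Z:=m(\theta)^n e^{-\theta T_n}\,\mathbb I_{\{S_n>b\}},\qquad\text{where } T_n:=\sum_{i=1}^n (X_i\wedge b).$$
The constant $c_n$ of [1] is $1/m(\theta)$. Write $\tilde{\mathbb E}$ for expectation under the sampling measure. Since $m(\theta)^ne^{-\theta T_n}$ is the likelihood ratio, $Z$ is unbiased for $\mathbb P\{S_n>b\}$, and
$$\tilde{\mathbb E}[Z^2]=\mathbb E[Z]=m(\theta)^n\,\mathbb E\big[e^{-\theta T_n};\,S_n>b\big]. \tag{2}$$
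The estimator is *strongly efficient* in a given regime if the ratio $\tilde{\mathbb E}[Z^2]/\mathbb P\{S_n>b\}^2$ has a finite upper limit there.

### C. Elementary estimates

Fix $\tilde c,\epsilon>0$, and call $(n,b)$ *admissible* if $n\ge1$ and $b\ge\tilde c n^{1/2+\epsilon}$. Limits, $O(\cdot)$ terms and the phrase "for large $b$" refer to $b\nearrow\infty$, uniformly over admissible $n$. Constants depend only on $F$, $\tilde c$ and $\epsilon$.

The main proof uses regular variation only through the facts
$$\frac{\bar F(sb)}{\bar F(b)}\to s^{-\alpha}\ \text{ for each } s>0,\qquad \bar F(b)\ge b^{-\alpha-1}\ \text{ for large } b. \tag{3}$$
The first is the definition. The second follows by iterating $\bar F(2x)\ge2^{-\alpha-1/2}\bar F(x)$, which holds for large $x$, and using the monotonicity of $\bar F$.

Let $\eta:=4\epsilon/(1+2\epsilon)\in(0,2)$. Admissibility means that $n\le(b/\tilde c)^{2-\eta}$, so
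$$n/b^2=O(b^{-\eta}). \tag{4}$$
Chebyshev's inequality then gives $p\le n\sigma^2/b^2\to0$. Together with (3), this shows that for large $b$,
$$b^{-\alpha-1}\le p<1\qquad\text{and hence}\qquad 0<\theta\le(\alpha+1)\frac{\log b}{b}. \tag{5}$$

## III. Strong efficiency for P1

We need an upper bound on the two exponential moments $m(\pm\theta)$ and a lower bound on the target probability. Both are proved in the appendix.

*Lemma 1:* Under Assumption 1, there is a constant $D>0$ such that $m(\theta)\le1+D/n$ and $m(-\theta)\le 1+D/n$ for large $b$.

*Lemma 2:* There is a constant $\kappa>0$ such that $\mathbb P\{S_n>b\}\ge\kappa p$ for large $b$.

*Theorem 1:* Let $F$ be as in Section II-A and satisfy Assumption 1. For any $\tilde c,\epsilon>0$ there are finite constants $b_0$ and $C$ such that
$$\tilde{\mathbb E}[Z^2]\le C\,\mathbb P\{S_n>b\}^2 \tag{6}$$
for all $n\ge1$ and $b\ge\max\{b_0,\tilde c n^{1/2+\epsilon}\}$. In particular, $Z$ is strongly efficient for **P1**.

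*Proof:* Take $b$ large and suppose that $S_n>b$. If no increment exceeds $b$, then $T_n=S_n>b$, so $e^{-\theta T_n}\le p$. If $X_i>b$ for some $i$, then the $i$-th factor of $e^{-\theta T_n}$ equals $p$. Therefore
$$e^{-\theta T_n}\,\mathbb I_{\{S_n>b\}}\le p\,\mathbb I_{\{S_n>b\}}+p\sum_{i=1}^n\mathbb I_{\{X_i>b\}}\prod_{j\ne i}e^{-\theta(X_j\wedge b)}.$$
Take expectations under $\mathbb P$. By independence, $n\bar F(b)=p$ and (2),
$$\tilde{\mathbb E}[Z^2]\le m(\theta)^n\Big(p\,\mathbb P\{S_n>b\}+p^2\,m(-\theta)^{n-1}\Big). \tag{7}$$
By Lemma 1, both $m(\theta)^n$ and $m(-\theta)^{n-1}$ are at most $e^D$. By Lemma 2, $p\le\mathbb P\{S_n>b\}/\kappa$. Thus (6) holds with $C=e^D/\kappa+e^{2D}/\kappa^2$.

In **P1** we have $\tilde c n^{1/2+\epsilon}\ge b_0$ for all large $n$, which gives the last assertion. ∎

## IV. Strong efficiency for P2 and extensions

Nothing in this section is needed for Theorem 1.

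### A. A fixed number of increments

For fixed $n$, every large $b$ is admissible. Theorem 1 therefore contains Theorem 2 of [1].

*Corollary 1:* Under the hypotheses of Theorem 1, $Z$ is strongly efficient for **P2**.

### B. Dominatedly varying tails

Theorem 1 remains true if we keep the zero mean, the finite variance and Assumption 1, and replace regular variation by
$$\bar F(x)>0\ \text{ for all } x,\qquad \liminf_{x\to\infty}\frac{\bar F(2x)}{\bar F(x)}>0.$$
Indeed, iterating this condition shows that $\bar F(sb)/\bar F(b)$ stays bounded away from $0$ and $\infty$ for each $s>0$. It also shows that $\bar F(b)\ge b^{-\beta}$ for some $\beta>1$ and all large $b$. The proof then applies with $\beta$ in place of $\alpha+1$ and with other values of $D$ and $\kappa$.

### C. Smaller thresholds

*Theorem 2:* Let $F$ be as in Section II-A and satisfy Assumption 1. For any $\tilde c>0$ there are finite constants $b_0$ and $C$ such that (6) holds for all $n\ge1$ and $b\ge\max\{b_0,\tilde c\sqrt n\log n\}$.

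*Proof:* Limits are now uniform over the new range. Considering $b\ge n$ and $b<n$ separately shows that $n(\log b)^2/b^2=O(1)$. Hence $n/b^2\to0$, the bounds (5) hold, and $n\theta^2=O(1)$. The proofs of Lemma 2 and of (7) are unchanged, so only Lemma 1 needs to be checked.

Fix $r\in(2,\alpha)$ and put $\delta:=(r-2)/(2\alpha+2)\in(0,1)$. With $x^-:=\max\{-x,0\}$, the constant $K_r:=\mathbb E[|X|^re^{\phi X^-/2}]$ is finite, by $r<\alpha$ and Assumption 1. For all real $u$,
$$e^u\le1+u+u^2+|u|^re^{|u|}. \tag{8}$$
This holds because $e^u\le1+u+u^2$ for $|u|\le1$, while $1+u+u^2>0$ for all $u$. Using (8) in place of (10) in the proof of Lemma 1 gives
$$n\big(m(\pm\theta)-1\big)\le n\theta^2\big(\sigma^2+K_r\,\theta^{r-2}p^{-\delta}\big)+\frac{\bar F(\delta b)}{\bar F(b)}. \tag{9}$$
By (5), $\theta^{r-2}p^{-\delta}=O\big((\log b)^{r-2}\,b^{-(r-2)/2}\big)\to0$. The right side of (9) is therefore bounded. ∎

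## V. Conclusion

For the increments considered here, strong efficiency of tail-adjusted exponential twisting follows from the inequality (7) and two elementary lemmas. Neither the exact asymptotics of $\mathbb P\{S_n>b\}$ nor the limit of the normalizing constant plays a role. For this reason one argument covers growing and fixed $n$, and it carries over to dominatedly varying right tails.

## Appendix

*Proof of Lemma 1*

Let $\delta:=\eta/(2\alpha+2)\in(0,1)$ and $x^-:=\max\{-x,0\}$. The constant
$$K:=\mathbb E\big[X^2e^{\phi X^-/2}\big]$$
is finite, by the finite variance and Assumption 1. Take $b$ so large that (5) holds and $\theta\le\phi/2$. Taylor's theorem gives
$$e^u\le1+u+u^2e^{|u|},\qquad u\in\mathbb R. \tag{10}$$
We claim that for $t=\pm\theta$ and every real $x$,
$$e^{t(x\wedge b)}\le1+tx+\theta^2p^{-\delta}x^2e^{\phi x^-/2}+\frac1p\,\mathbb I_{\{x>\delta b\}}. \tag{11}$$

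If $x\le\delta b$, then $x\wedge b=x$ and $e^{|tx|}\le e^{\theta\delta b+\theta x^-}\le p^{-\delta}e^{\phi x^-/2}$. So (11) follows from (10) with $u=tx$.

If $x>\delta b$, then the left side of (11) is at most $e^{\theta b}=1/p$. The first three terms on the right add up to at least $1+tx+(tx)^2>0$, so (11) holds again.

Now integrate (11) against $F$, using $\mathbb EX=0$ and $p=n\bar F(b)$:
$$n\big(m(t)-1\big)\le K\,n\theta^2p^{-\delta}+\frac{\bar F(\delta b)}{\bar F(b)}.$$
By (4) and (5), $n\theta^2=O(b^{-\eta}\log^2b)$ and $p^{-\delta}\le b^{\eta/2}$, so the first term tends to $0$. By (3), the second tends to $\delta^{-\alpha}$. Hence $D=\delta^{-\alpha}+1$ will do. ∎

*Proof of Lemma 2*

The $n$ events
$$\{X_i>2b,\ \ S_n-X_i\ge-b,\ \ X_j\le2b\text{ for all }j\le n,\ j\ne i\},\qquad i=1,\ldots,n,$$
are disjoint, and each implies $S_n>b$. By independence, a union bound and Chebyshev's inequality,
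$$\mathbb P\{S_n>b\}\ge n\bar F(2b)\Big(1-\mathbb P\{S_{n-1}<-b\}-n\bar F(2b)\Big)\ge n\bar F(2b)\Big(1-\frac{2n\sigma^2}{b^2}\Big).$$
By (3) and (4), the right side divided by $p$ tends to $2^{-\alpha}$. Hence $\kappa=2^{-\alpha-1}$ will do. ∎
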